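\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}}

\title{Online Learning with Imperfect Hints via a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online linear optimization over a strongly convex unit ball, where the player sees a possibly misleading hint before each move. Bhaskara, Cutkosky, Kumar, and Purohit (2020) proved that regret $O(\sqrt{1+B}\,\log T/\alpha)$ is attainable if all but $B$ hints are $\alpha$-correlated with the costs, even when $\alpha$ and $B$ are unknown. We give a short, elementary proof of their theorem in its general Banach space form. The algorithm is an explicit formula and the analysis telescopes one potential; it needs no surrogate losses and no inner learning algorithm. The same proof gives the stronger bound $O(\sqrt{B/\alpha}+\log T/\alpha)$.
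\end{abstract}

\section{Introduction}

Online linear optimization is a game of $T$ rounds. In round $t$ the player picks a point $x_t$ from a convex set, learns a cost vector $c_t$, and pays $\ip{c_t,x_t}$. The player's \emph{regret} is the amount by which the total payment exceeds that of the best fixed point. Regret $O(\sqrt T)$ is attainable \citep{Z03}, and in general this cannot be improved.

Advance information about the costs changes the picture. \citet{HM07} obtained logarithmic regret when one coordinate of each cost is known and bounded away from zero. \citet{DFHJ17} obtained it on strongly convex sets, given a \emph{hint} that is correlated with the cost in every round. \citet{BCKP20a} then allowed some of the hints to be wrong. Their main result (Theorem~3.1 there) is a dimension-free bound that degrades gradually with the number of bad hints.

Their proof is a reduction. Each cost is replaced by a strongly convex surrogate loss, which depends on a running measure of confidence in the hints. The surrogates are passed to Follow-the-Regularized-Leader (FTRL), whose regularization weight solves an implicit equation in each round. The analysis invokes the adaptive FTRL theorem \citep{M17}, followed by a lemma of \citet{BHR07} that compares these weights with the best ones in hindsight. Two later papers treat the Euclidean case with a known correlation level. \citet{BCKP20b} sharpen the bound by modifying the same reduction, and use a separate combiner when the level is unknown. \citet{BCKP21} give a different argument that needs fewer hints; it couples a refined analysis of FTRL with a second, one-dimensional learner.

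\paragraph{Formulation.}
The player receives a hint $h_t$ before choosing $x_t$. For a threshold $\alpha>0$, round $t$ is \emph{good} if $\ip{c_t,h_t}\ge\alpha\|c_t\|_*^2$, and \emph{bad} if not. One algorithm must work for all $\alpha$ and $T$ at once.

\paragraph{Our results.}
We prove the main theorem of \citet{BCKP20a} directly (Theorem~\ref{thm:main} and Corollary~\ref{cor:bckp}). The only geometric input is the smoothness of the squared dual norm, which in Euclidean space is the expansion of a square. The rest consists of scalar inequalities, and no regret bound from the literature is used.

The direct proof also gives more. In Euclidean space, with $B$ bad rounds and $\alpha\le1$, the regret is
\[
O\Big(\sqrt{B/\alpha}+\frac{\log(1+T)}{\alpha}\Big).
\]
For comparison, the first term is $\sqrt B\log T/\alpha$ in \citet{BCKP20a}, and it is $\sqrt{B\log T/\alpha}$ for known $\alpha$ in \citet{BCKP20b}.

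Several ingredients are borrowed. Square-root potentials come from the minimax analysis of the game without hints \citep{ABRT08,RSS12}. Our multiplicative update, and its analysis by taking logarithms, are those of Prod \citep{CMS07} and coin betting \citep{OP16}. \citet{C19} learns a scalar weight for the hint in the unconstrained problem. The feasibility calculation is from \citet{BCKP20a}, and cutting the game at the last time a quantity is small appears in \citet{BCKP21}. The new step is to place the multiplicative weight \emph{inside} the square root. Its growth rate then has the same denominator as the regret of a round, so its logarithm controls the regret.

\section{Preliminaries}

We use the setting of \citet{BCKP20a}. Let $\bB\neq\{0\}$ be a reflexive real Banach space with norm $\|\cdot\|$, dual norm $\|\cdot\|_*$, and unit ball $\bK$. We assume that $f=\frac12\|\cdot\|^2$ is $\mu$-strongly convex:
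\[
f(y)\ge f(x)+\ip{s,y-x}+\tfrac\mu2\|y-x\|^2\qquad\text{for all }x,y\in\bB\text{ and }s\in\partial f(x).
\]
Taking $x=0$ and $s=0$ shows that $\mu\le1$. Costs satisfy $\|c_t\|_*\le1$, hints satisfy $\|h_t\|\le1$, and the player must choose $x_t\in\bK$. We write $z_{i:j}=z_i+\dots+z_j$, with empty sums equal to zero. The regret is
\[
\Reg_T=\sup_{u\in\bK}\sum_{t=1}^T\ip{c_t,x_t-u}=\sum_{t=1}^T\ip{c_t,x_t}+\|c_{1:T}\|_*.
\]
Put $g_t=\ip{c_t,h_t}\in[-1,1]$ and $n_t=\max(-g_t,0)$. Given $\alpha$, let $G\subseteq\{1,\dots,T\}$ be the set of good rounds, and define
\[
V=\sum_{t\in G}\|c_t\|_*^2,\qquad Q=\sum_{t\notin G}\|c_t\|_*^2,\qquad N=n_{1:T},\qquad r_T=\sqrt{1+N}.
\]

For $s\in\bB^*$, let $J(s)$ be $\|s\|_*$ times a maximizer of $\ip{s,\cdot}$ over $\bK$; a maximizer exists by reflexivity. Thus $\|J(s)\|=\|s\|_*$ and $\ip{s,J(s)}=\|s\|_*^2$. In a Hilbert space $J(s)=s$ and $\mu=1$, and the following standard fact is an identity.

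\begin{lemma}\label{lem:smooth}
For all $s,c\in\bB^*$, we have $\|s+c\|_*^2\le\|s\|_*^2+2\ip{c,J(s)}+\|c\|_*^2/\mu$.
\end{lemma}
\begin{proof}
Let $x=J(s)$ and $y=J(s+c)$. The function $z\mapsto2\ip{s,z}-\|z\|^2$ attains its maximum value $\|s\|_*^2$ at $x$. Hence $s\in\partial f(x)$, and strong convexity gives $2\ip{s,y}-\|y\|^2\le\|s\|_*^2-\mu\|y-x\|^2$. Therefore
\[
\|s+c\|_*^2=2\ip{s+c,y}-\|y\|^2\le\|s\|_*^2+2\ip{c,x}+2\|c\|_*\|y-x\|-\mu\|y-x\|^2,
\]
and the last two terms add up to at most $\|c\|_*^2/\mu$.
\end{proof}

\section{Constrained Learning with a Single Potential}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} always plays in $\bK$, and for every $T$ and every $\alpha>0$ it satisfies
\[
\Reg_T\le\frac5{\sqrt\mu}+9\sqrt{\frac{Q+N/\alpha}{\mu}}+\frac{3}{\alpha\mu}\log(1+\alpha V^2).
\]
\end{theorem}

The algorithm is deterministic and uses neither $\alpha$ nor $T$. A round requires two dual norms and one linear optimization over $\bK$, which take $O(d)$ time in $d$-dimensional Euclidean space.

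\paragraph{Outline of the algorithm.}
We keep a potential $\Phi_t$ that dominates $\|c_{1:t-1}\|_*$, the gain of the best fixed point so far. The move combines the direction of that point with the direction $-h_t$. The share of the hint is set by a weight $w_t$, which is multiplied by $1+g_t/\Phi_t$ in each round. We will see that a round contributes about $\|c_t\|_*^2/(\mu\Phi_t)$ to the regret, whatever the hint. A good round raises $\log w_t$ by at least about $\alpha\|c_t\|_*^2/\Phi_t$, so the good rounds can be charged to a logarithm.

\begin{algorithm}[ht]
\caption{Square-root potential with a weighted hint}\label{alg}
\begin{algorithmic}
\STATE Set $v_0=4/\mu$ and $w_0=0$
\FOR{$t=1,2,\dots$}
\STATE Set $\Phi_t=\sqrt{\|c_{1:t-1}\|_*^2+v_{0:t-1}+w_{t-1}}$
\STATE Receive $h_t$ and play $\displaystyle x_t=-\frac{J(c_{1:t-1})}{\Phi_t}-\frac{w_{t-1}}{2\Phi_t^2}\,h_t$
\STATE Receive $c_t$; set $v_t=\|c_t\|_*^2/\mu$ and $\displaystyle w_t=w_{t-1}\Big(1+\frac{\ip{c_t,h_t}}{\Phi_t}\Big)+v_t$
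\ENDFOR
\end{algorithmic}
\end{algorithm}

By induction, $\Phi_t\ge2$ and $w_t\ge0$ for all $t$. Since $v_t\le v_0$, we also have
\begin{equation}\label{eq:basic}
v_{1:t}\le\Phi_t^2\qquad\text{and}\qquad w_t\le\tfrac32w_{t-1}+v_0\le2\Phi_t^2.
\end{equation}
The first lemma reduces the theorem to a statement about real numbers.

\begin{lemma}\label{lem:potential}
We have $x_t\in\bK$ for all $t$, and $\displaystyle\Reg_T\le\frac2{\sqrt\mu}+\frac32\sum_{t=1}^T\frac{v_t}{\Phi_t}$.
\end{lemma}
\begin{proof}
Let $\rho=\|c_{1:t-1}\|_*/\Phi_t$. Then $w_{t-1}/\Phi_t^2\le1-\rho^2$, so $\|x_t\|\le\rho+(1-\rho^2)/2\le1$.

Next, Lemma~\ref{lem:smooth} and the definition of $x_t$ give
\[
2\Phi_t(\Phi_{t+1}-\Phi_t)\le\Phi_{t+1}^2-\Phi_t^2\le2\ip{c_t,J(c_{1:t-1})}+\frac{w_{t-1}g_t}{\Phi_t}+3v_t=-2\Phi_t\ip{c_t,x_t}+3v_t.
\]
Thus $\ip{c_t,x_t}\le\Phi_t-\Phi_{t+1}+3v_t/(2\Phi_t)$. Sum over $t$, and use $\Phi_1=2/\sqrt\mu$ and $\Phi_{T+1}\ge\|c_{1:T}\|_*$.
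\end{proof}

We bound the terms $v_t/\Phi_t$ in two ways. The first is standard \citep{ACG02}: for every set $E$ of rounds,
\begin{equation}\label{eq:sqrt}
\sum_{t\in E}\frac{v_t}{\Phi_t}\le2\sqrt{\sum_{t\in E}v_t}.
\end{equation}
Indeed, let $A_t=\sum_{i\in E,\,i\le t}v_i$, which is at most $\Phi_t^2$ by~\eqref{eq:basic}. For $t\in E$ we have $v_t=A_t-A_{t-1}\le2\Phi_t(\sqrt{A_t}-\sqrt{A_{t-1}})$, and the sum telescopes. The second bound uses the hints. From now on we fix $\alpha$ and write $a=\alpha\mu$, so that round $t$ is good exactly when $g_t\ge av_t$.

\begin{lemma}\label{lem:growth}
For every interval of rounds $I=\{\sigma+1,\dots,\tau\}$,
\[
\sum_{t\in I\cap G}\frac{v_t}{\Phi_t}\le\frac2a\log(1+aw_\tau)+\frac4a\sum_{t\in I}\frac{n_t}{\Phi_t}.
\]
\end{lemma}
\begin{proof}
Let $m_t=av_t$ in good rounds and $m_t=-n_t$ in bad rounds. In both cases $g_t\ge m_t$ and $av_t\ge m_t/\Phi_t$, so
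\[
1+aw_t=1+aw_{t-1}+aw_{t-1}\frac{g_t}{\Phi_t}+av_t\ge(1+aw_{t-1})\Big(1+\frac{m_t}{\Phi_t}\Big).
\]
Also $|m_t|\le|g_t|\le1$, so $|m_t/\Phi_t|\le\frac12$. Recall that $\log(1+z)$ is at least $z/2$ on $[0,\frac12]$ and at least $2z$ on $[-\frac12,0]$. Taking logarithms, summing over $I$, and using $w_\sigma\ge0$, we get
\[
\log(1+aw_\tau)\ge\frac a2\sum_{t\in I\cap G}\frac{v_t}{\Phi_t}-2\sum_{t\in I}\frac{n_t}{\Phi_t}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $H=Q/\mu+N/a$. Among the indices $0,\dots,T$, let $\sigma$ be the last with $v_{1:\sigma}\le N/a$, and let $\tau$ be the last with $w_\tau\le V^2/\mu$. Both exist because $0$ qualifies. The following three groups cover all rounds, and we bound the contribution of each to $\sum_tv_t/\Phi_t$.
\begin{enumerate}
\item \emph{Bad rounds, and rounds $t\le\sigma$.} Their $v_t$ add up to at most $H$. By~\eqref{eq:sqrt} they contribute at most $2\sqrt H$.
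\item \emph{Good rounds with $\sigma<t\le\tau$, if any.} For all $t>\sigma$ we have $\Phi_t>\sqrt{N/a}$ by~\eqref{eq:basic}, so $\sum_{t>\sigma}n_t/\Phi_t\le\sqrt{aN}$. By Lemma~\ref{lem:growth} these rounds contribute at most $\frac2a\log(1+\alpha V^2)+4\sqrt H$.
\item \emph{Good rounds with $t>\tau$.} Their $v_t$ add up to at most $V/\mu$, and $\Phi_t>V/\sqrt{2\mu}$ by~\eqref{eq:basic}. They contribute at most $\sqrt{2/\mu}$.
\end{enumerate}
Substituting into Lemma~\ref{lem:potential} proves the theorem, since $2+\frac32\sqrt2<5$.
\end{proof}

The earlier theorem follows by weakening this bound.

\begin{corollary}[{\citealp[Theorem 3.1]{BCKP20a}}]\label{cor:bckp}
For every $\alpha>0$, Algorithm~\ref{alg} satisfies
\[
\Reg_T=O\Big(\sqrt{Q/\mu}+\frac{r_T}{\mu\alpha}\log(1+V)\Big)+O\Big(\frac1\mu+r_T\Big),
\]
with absolute implied constants. The final $r_T$ can be omitted when $\alpha\le1/\mu$, and in particular when $\alpha\le1$.
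\end{corollary}
\begin{proof}
Lemma~\ref{lem:potential} and~\eqref{eq:sqrt} always give $\Reg_T\le(2+3\sqrt{Q+V})/\sqrt\mu$, which settles the case $V<1$. If $V\ge1$, then $\log(1+V)\ge\log2$, and we apply Theorem~\ref{thm:main} together with
\[
\log(1+\alpha V^2)\le\alpha+2\log(1+V)\qquad\text{and}\qquad\sqrt{N/a}\le r_T\max(1,1/a).\qedhere
\]
\end{proof}

\paragraph{Remark.}
The statement displayed by \citet{BCKP20a} suppresses the additive $O(1/\mu+r_T)$ and the dependence of the $\sqrt Q$ term on $\mu$. Both are present in the bound they prove (their Lemmas~3.4--3.6), where that term is $\sqrt Q/\mu$. Section~\ref{sec:lb} shows that no algorithm can do without them, so Corollary~\ref{cor:bckp} is the theorem at full strength. The first line of its proof also shows that the regret never exceeds $O(\sqrt{T/\mu})$.

\subsection{Consequences for optimistic bounds}

In a Hilbert space, let $Z=\sum_t\max(\|c_t-h_t\|^2-\|h_t\|^2,0)$. \citet{BCKP20a} deduce regret $O(\sqrt{1+Z}\log(1+T))$ from their theorem. Applied to Theorem~\ref{thm:main}, their deduction makes the logarithm additive.

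\begin{corollary}
In a Hilbert space, Algorithm~\ref{alg} satisfies $\Reg_T\le5+13\sqrt Z+24\log(1+T)$.
\end{corollary}
\begin{proof}
Take $\mu=1$ and $\alpha=\frac14$. In a bad round $4(g_t+n_t)\le\|c_t\|^2$, and so
\[
\|c_t\|^2+4n_t\le2\|c_t\|^2-4g_t=2\big(\|c_t-h_t\|^2-\|h_t\|^2\big).
\]
In a good round $n_t=0$. Hence $Q+N/\alpha\le2Z$, and we apply Theorem~\ref{thm:main} with $V\le T$.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

The upper bounds do not depend on this section. Its purpose is to show that the term $\sqrt{N/\alpha}$ is needed, and to justify the remark above. As in \citet{BCKP20a}, we use independent costs of mean zero. Every algorithm then has expected cost $0$, so its expected regret is $\E\|c_{1:T}\|_*$.

\begin{proposition}\label{prop:lb}
Let $0<\epsilon\le\gamma\le\frac12$ and $\alpha=\epsilon/(2\gamma^2)$. In the Euclidean plane there is a random input, always satisfying $Q\le\epsilon^2T$, $N\le\epsilon T$, and $V\le2\gamma^2T$, on which every algorithm has $\E\Reg_T\ge\gamma\sqrt{T/8}$.
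\end{proposition}
\begin{proof}
Let $h_t=(1,0)$. Let $c_t$ be $(-\epsilon,0)$ with probability $\frac12$, and $(\epsilon,\gamma)$ or $(\epsilon,-\gamma)$ with probability $\frac14$ each. The first outcome is bad and the other two are good, which gives the bounds on $Q$, $N$, and $V$. The second coordinate of $c_{1:T}$ is $\gamma X$, where $\E X^2=T/2$ and $\E X^4\le T^2$. By H\"older's inequality, $\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}\ge\sqrt{T/8}$.
\end{proof}

Here $N/\alpha\le2\gamma^2T$, so regret of order $\sqrt{N/\alpha}$ is unavoidable even when $Q$ is negligible. The following examples account for the terms discussed in the remark.
\begin{itemize}
\item \emph{The additive constant.} Take $T=1$ and $\epsilon=\gamma^2$, and let $\gamma\to0$. The expected regret is $\Omega(\gamma)$, while $\sqrt Q+\frac{r_T}\alpha\log(1+V)=O(\gamma^2)$.
\item \emph{The extra term for large $\alpha$.} Take $\gamma=k^{-3}$, $\epsilon=k^{-4}$, and $T=k^8$, so that $\alpha=k^2/2$. The expected regret is $\Omega(k)$, while $1+\sqrt Q+\frac{r_T}\alpha\log(1+V)=O(\log k)$.
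\item \emph{The factor $1/\sqrt\mu$.} For $m\ge2$, let $\bB$ be $\ell_p$ on the index set $\{\pm1\}^m$ with $p=m/(m-1)$, so that $\mu=p-1=1/(m-1)$ \citep{BCL94}. The vectors $b_i(z)=z_i/2$ have dual norm $1$. Use zero hints and $m$ blocks of $k$ rounds, with costs $\pm b_i$ of uniformly random sign in block $i$. Then $N=V=0$ and $Q=mk$, while $\E\|c_{1:T}\|_*\ge\E\|c_{1:T}\|_\infty=\Omega(m\sqrt k)=\Omega(\sqrt{Q/\mu})$.
\end{itemize}

\section{Conclusions}

A square-root potential containing one multiplicative weight suffices for learning with imperfect hints on a strongly convex ball. It also separates the price of bad hints from the logarithmic term. We have not treated the further results of \citet{BCKP20a} on unconstrained domains and on $q$-uniformly convex spaces with $q>2$.

\end{document}
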